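# Decision-Tree Boosting Under Leaf-Conditional Prior Shift: Invariance, Drift, and the Price of a Splitting Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy decision-tree learners turn tests with advantage $\gamma$ into trees with error $\varepsilon$. The upper bounds of Kearns and Mansour (1996) suggest that a square-root splitting criterion does this more efficiently than entropy, and entropy more efficiently than the Gini index. We prove that this ranking is real and measure its gaps. The analysis treats descent through a tree as a prior probability shift, which fixes the ROC point of a test while its impurity gain drifts.

*First*, the square-root criterion needs $(1/\varepsilon)^{E_*+o(1)}$ splits in the worst case, where $E_*=\ln4/\ln\frac1{1-4\gamma^2}$. This is optimal among all trees, and entropy and Gini have strictly larger exponents for every $\gamma\in(0,1/2)$. *Second*, their exponents are $E_*+(\ln4)^2/9+O(\gamma^2)$ and $E_*+(\ln4)^2+O(\gamma^2)$. For all sufficiently small $\gamma$ we determine the Gini exponent exactly. *Third*, the worst-case depths of the three criteria are of order $\gamma^{-2}\ln(1/\varepsilon)$, $\gamma^{-2}\ln^2(1/\varepsilon)$ and $\gamma^{-2}/\varepsilon$. Training at a small prevalence $\pi_0$ costs them factors of order $1$, $\ln(1/\pi_0)$ and $1/\pi_0$ in size.

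## 1 Introduction

Suppose a bank grows a decision tree to flag fraudulent payments. On any population of payments, some available test predicts fraud slightly better than chance. The software offers several splitting criteria, and the bank wants a tree that is both accurate and small. Can the wrong criterion cost more than a constant factor?

Kearns and Mansour (1996) gave this question a precise form by viewing tree growth as boosting. They showed that $(1/\varepsilon)^{O(1/(\gamma^2\varepsilon^2))}$ splits suffice for Gini and $(1/\varepsilon)^{O(\log(1/\varepsilon)/\gamma^2)}$ for entropy. For a square-root criterion that they introduced, $(1/\varepsilon)^{O(1/\gamma^2)}$ splits suffice. Later analyses retain rates of these forms (Wang et al., 2020; Nock and Henecka, 2020; Blanc et al., 2022). Upper bounds alone cannot rank algorithms, however. To our knowledge it has remained open whether Gini and entropy are actually worse boosters, and by how much.

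We approach the problem through an idea from algorithmic fairness. Asiaee and Aryan (2026) classify fairness criteria by their response to a change of prevalence within groups. True and false positive rates are invariant under such a change, while acceptance rates and predictive values drift by explicit formulas. We apply this distinction with the leaves of a tree as the groups.

The gain of a test splits into an invariant profile and a kernel that depends on prevalence. For the square-root criterion the kernel is constant. For entropy and Gini it is tilted at unbalanced leaves, so a slightly less informative test can win there. We find the most damaging such test and construct a potential that bounds the damage from all others.

**Contributions.**

- **A strict separation at every advantage.** The square-root criterion attains the optimal size exponent (Theorem 4.3). Entropy and Gini miss it for every $\gamma$ (Theorem 4.4).
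- **The size of the gaps.** We determine both exponents up to an additive $O(\gamma^2)$, and the Gini exponent exactly for small $\gamma$ (Theorem 6.1). The three exponents share their leading term, so this precision is needed to rank them.
- **Tight depth bounds.** The worst-case depths of the three criteria have three different orders of growth (Theorem 6.2).
- **The cost of class imbalance.** We find the exact order of its effect on tree size (Theorem 6.3).

Appendix A reviews earlier work, and Appendix B contains all proofs.

## 2 Setup and Notation

### 2.1 Instances and Trees

An *instance* consists of a distribution $P$ on a domain $\mathcal X$, a target $f:\mathcal X\to\{0,1\}$, and a finite class $\mathcal H$ of binary tests. Write $Y=f(X)$. Throughout, $\gamma\in(0,1/2)$ and $\theta=2\gamma$.

**Definition 2.1 (Weak hypothesis assumption; Kearns and Mansour, 1996).** An instance is *$\gamma$-weak* if, for every distribution $Q$ on $\mathcal X$, some $h\in\mathcal H$ satisfies $Q(h\ne f)\le1/2-\gamma$.

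For a node of a tree over $\mathcal H$, let $a$ and $b$ be the probabilities of reaching it with $Y=1$ and with $Y=0$. Put
$$w=a+b,\qquad \pi=a/w,\qquad Z=\sqrt{ab},\qquad J=\sqrt{\pi(1-\pi)}=Z/w .$$
We call $\pi$ the *prevalence* of the node, and call the node *impure* if $ab>0$. With majority labels, the error of a tree is $\sum_{\text{leaves}}\min(a,b)$.

### 2.2 Leafwise Confusion Quantities

At an impure node, the *ROC point* $(u,v)$ of a test consists of its true and false positive rates there. We name the children so that $u\ge v$. Set $u_1=u$, $u_0=1-u$, $v_1=v$, $v_0=1-v$, and
$$x_j=\sqrt{u_jv_j},\qquad \ell_j=\ln\frac{u_j}{v_j},\qquad \delta=1-x_0-x_1,\qquad \tau_j=\pi u_j+(1-\pi)v_j .$$
Child $j$ has masses $(u_ja,v_jb)$, so its values of $Z$ and $w$ are $x_jZ$ and $\tau_jw$.

### 2.3 Splitting Criteria

For $\kappa\in[1/2,2]$, define $G_\kappa$ by
$$-G_\kappa''(\pi)=(\pi(1-\pi))^{\kappa-2},\qquad G_\kappa(0)=G_\kappa(1)=0,$$
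and let $\Lambda=\kappa-1/2$. This family (Buja et al., 2005) contains the three classical criteria, up to scaling:

- the *square-root criterion* $G_{1/2}=4\sqrt{\pi(1-\pi)}$;
- the *entropy* $G_1=H(\pi)=-\pi\ln\pi-(1-\pi)\ln(1-\pi)$, used by ID3;
- the *Gini index* $G_2=\pi(1-\pi)/2$, used by CART.

The *gain* of a split is the resulting decrease in $I=\sum_{\text{leaves}}wG_\kappa(\pi)$. The algorithm TopDown of Kearns and Mansour repeatedly chooses the leaf and test of largest gain.

**Definition 2.2 (Size and depth).** Let $N_\kappa(\gamma,\varepsilon)$ be the supremum, over $\gamma$-weak instances and ways of breaking ties, of the number of splits TopDown needs to reach error at most $\varepsilon$. The *size exponents* $\underline E_\kappa(\gamma)$ and $\overline E_\kappa(\gamma)$ are the lower and upper limits of $\ln N_\kappa(\gamma,\varepsilon)/\ln(1/\varepsilon)$ as $\varepsilon\to0$. Let $D_\kappa(\gamma,\varepsilon)$ be the worst-case number of rounds needed when each round splits every impure leaf by its best test.

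All our lower bounds hold however ties are broken.

## 3 Leaf-Conditional Prior Shift

**Definition 3.1.** A *leaf-conditional prior shift* changes the prevalences of the leaves of a tree and preserves the law of the features given the label and the leaf.

This is the shift studied by Asiaee and Aryan (2026), with leaves in place of demographic groups. It fixes $u,v,x_j,\ell_j$ and $\delta$. It moves the acceptance rates $\tau_j$ and the child prevalences $\pi u_j/\tau_j$, and hence the gain.

**Intuition.** A tree produces such shifts by itself. If the tests are independent given the label, conditioning on some of them changes only the prior for the others. Each unused test then has the same ROC point at every node. The algorithm's preference among these tests can change only because the prevalence has changed. Our hard instances keep the prevalence in a range where that preference is harmful.

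## 4 Invariance and Drift of Splitting Criteria

### 4.1 The Invariant Profile of a Test

We first isolate the part of the gain that depends on prevalence.

**Lemma 4.1 (Profile and kernel).** A split has gain $ZJ^{2\Lambda}g_\pi(u,v)$, where
$$g_\pi(u,v)=\int_{\mathbb R}K_\pi(r)T(r)\,\mathrm dr,\qquad K_\pi(r)=\big(\pi e^{r/2}+(1-\pi)e^{-r/2}\big)^{-2\Lambda},$$
$$T(r)=\begin{cases}(ue^{-r/2}-ve^{r/2})_+,&r\ge0,\\ ((1-v)e^{r/2}-(1-u)e^{-r/2})_+,&r<0.\end{cases}$$
Moreover $\int T=4\delta$ and $e^{-\Lambda|r|}\le K_\pi(r)\le e^{\Lambda|r|}$. For Gini, $g_\pi=(u-v)^2/(2\tau_0\tau_1)$.

The integral also defines $g_\pi$ at $\pi=0$ and $\pi=1$. Let
$$g^*_\pi=g_\pi\Big(\frac{1+\theta}2,\frac{1-\theta}2\Big),$$
and call $(u,v)$ *$\pi$-admissible* if $g_\pi(u,v)\ge g_\pi^*$.

**Lemma 4.2 (Greedy splits are admissible).** In a $\gamma$-weak instance, every best test at an impure node of prevalence $\pi$ is $\pi$-admissible.

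### 4.2 Invariance: The Square-Root Criterion

When $\kappa=1/2$ we have $g_\pi=4\delta$, so the ranking of tests does not depend on prevalence. Define
$$E_*(\gamma)=\frac{\ln4}{\ln\frac1{1-4\gamma^2}}=\frac{\ln2}{2\gamma^2}-\ln2+O(\gamma^2).$$

**Theorem 4.3 (The invariant criterion is optimal).** For every $\gamma\in(0,1/2)$,
$$\underline E_{1/2}(\gamma)=\overline E_{1/2}(\gamma)=E_*(\gamma).$$
Moreover, for every $E<E_*(\gamma)$ and all small $\varepsilon$, there is a $\gamma$-weak instance on which every tree of error at most $\varepsilon$ has at least $\varepsilon^{-E}$ splits.

### 4.3 Drift: Entropy and Gini

For $0<v<u<1$, let $q\in(v,u)$ solve $q\ell_1+(1-q)\ell_0=0$. The Chernoff information of the point is $\mathrm{Ch}(u,v)=\mathrm{KL}(q\|u)=\mathrm{KL}(q\|v)$, where the divergences are between Bernoulli laws. Put
$$\mathcal E(u,v)=\frac{H(q)}{\mathrm{Ch}(u,v)} .$$

**Theorem 4.4 (Drift raises the exponent).** For every $\kappa\in(1/2,2]$ and every $\gamma\in(0,1/2)$,
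$$\underline E_\kappa(\gamma)\ \ge\ \sup\{\mathcal E(u,v):\ 0<v<u<1,\ (u,v)\text{ is }0\text{-admissible}\}\ >\ E_*(\gamma).$$

The ratio $\mathcal E$ has a direct meaning. After $n$ independent tests with ROC point $(u,v)$, about $e^{nH(q)}$ nodes have nearly unchanged log-odds. Together they carry error about $e^{-n\,\mathrm{Ch}(u,v)}$.

**Remark 4.5 (Why the inequality is strict).** Moving a symmetric ROC point parallel to the diagonal changes $\mathcal E$ only to second order. Under a tilted kernel, it changes the gain to first order. A test can therefore make up for a smaller value of $u-v$ by being asymmetric.

## 5 A Prevalence-Corrected Potential

To match Theorem 4.4, we need to control every admissible split at every prevalence. We use the potential $Z^pJ^{-\rho}=Z^{p-\rho}w^\rho$. The factor $Z^p$ changes by invariant multipliers, and the factor $J^{-\rho}$ corrects for drift.

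### 5.1 From a One-Step Inequality to Tree Size

Call a pair $(p,\rho)$ with $0\le\rho<p<1$ *valid* if
$$\sum_{j=0}^1x_j^{\,p-\rho}\tau_j^{\,\rho}\le1\tag{1}$$
for every $\pi\in(0,1)$ and every $\pi$-admissible point. For a valid pair, greedy splits never increase the sum of the potential over the leaves.

**Lemma 5.1 (Valid pairs bound the exponent).** Let $(p,\rho)$ be valid, and suppose that $\kappa=1/2$ or $p\ge6/7$. Then $\overline E_\kappa(\gamma)\le p/(1-p)$.

### 5.2 Choosing the Correction

Let $\alpha_*=1/(1+E_*(\gamma))$ and $k=(2\kappa-1)/3$.

**Proposition 5.2 (Extremal splits).** Fix $\kappa\in(1/2,2]$. For all sufficiently small $\theta$ there is a continuous function $\bar\alpha(\theta,\pi,R)$ of $\pi,R\in[0,1]$, symmetric under $\pi\mapsto1-\pi$, such that
$$\frac{\bar\alpha(\theta,\pi,R)}{\alpha_*}=1-\theta^2\Big[k^2(1-2\pi)^2\ln4+4R\pi(1-\pi)\Big]+\theta^4Q(\theta,\pi,R).\tag{2}$$
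Here $Q$ and $\partial_\pi Q$ are uniformly bounded. The function has two further properties.

1. For every $R\in[0,1]$, the pair $\big(1-\min_\pi\bar\alpha(\theta,\pi,R),\ \theta^2R\big)$ is valid.
2. For some $R_\theta\in(0,1)$, there is a $0$-admissible point with $\mathcal E(u,v)=1/\bar\alpha(\theta,0,R_\theta)-1$.

Part 1 supplies upper bounds and part 2 supplies lower bounds. They coincide whenever $\bar\alpha(\theta,\cdot,R_\theta)$ is smallest at $\pi=0$.

## 6 Sharp Guarantees

### 6.1 Size

**Theorem 6.1 (The price in size).** Fix $\kappa\in(1/2,2]$. As $\gamma\to0$, both $\underline E_\kappa(\gamma)$ and $\overline E_\kappa(\gamma)$ equal
$$E_*(\gamma)+\Big(\frac{(2\kappa-1)\ln4}{3}\Big)^2+O(\gamma^2).$$
For Gini there is $\gamma_0>0$ such that, for every $\gamma\le\gamma_0$,
$$\underline E_2(\gamma)=\overline E_2(\gamma)=\max\Big\{\mathcal E(u,v):\ 0<v<u<1,\ \frac{(u-v)^2}{v(1-v)}\ge\frac{16\gamma^2}{1-4\gamma^2}\Big\}.$$

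Hence $\overline E_{1/2}<\underline E_1\le\overline E_1<\underline E_2$ for all small $\gamma$. Compared with the optimum, entropy loses a factor of about $\varepsilon^{-0.21}$ and Gini a factor of about $\varepsilon^{-1.92}$. Since $N_\kappa$ is nonincreasing in $\gamma$, the exponents are finite for every $\gamma$.

### 6.2 Depth

**Theorem 6.2 (The price in depth).** For $\gamma\le1/20$ and $\varepsilon\le1/16$, with constants depending only on $\kappa$,
$$D_\kappa(\gamma,\varepsilon)\asymp\frac1{\gamma^2}\times\begin{cases}\ln(1/\varepsilon),&1/2\le\kappa<1,\\ \ln^2(1/\varepsilon),&\kappa=1,\\ \varepsilon^{1-\kappa},&1<\kappa\le2.\end{cases}$$

### 6.3 Class Imbalance

If a classifier's false negative and false positive rates sum to at most $\varepsilon$, its risk is at most $\varepsilon$ at every deployment prevalence. The cost of reaching this guarantee is governed by
$$S_\kappa(\pi)=\int_0^{\ln(1/\pi)}e^{(\kappa-1)r}\,\mathrm dr .$$
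For the square-root criterion, entropy and Gini, this has order $1$, $\ln(1/\pi)$ and $1/\pi$, respectively.

**Theorem 6.3 (The price of imbalance).** Fix $\kappa$, $\gamma\le1/20$ and $\varepsilon\in(0,1/2)$. Consider $\gamma$-weak instances with root prevalence $\pi_0\le1/4$. The worst-case number of TopDown splits needed before some labeling of the leaves has $\mathrm{FNR}+\mathrm{FPR}\le\varepsilon$ is $\Theta(S_\kappa(\pi_0))$, with constants independent of $\pi_0$.

## 7 Discussion

**Practical implications.** Drift has two separate costs. A preference for mildly asymmetric tests raises the size exponent. A preference for cutting off small pure sets raises the depth and the cost of imbalance. Every $\kappa<1$ avoids the second cost up to constants, but only $\kappa=1/2$ avoids both.

**Limitations and extensions.** The results concern worst cases and exact gains, as when $P$ is the training distribution. They do not rank the criteria on each individual instance. We have not computed $\gamma_0$. For entropy, an additive $O(\gamma^2)$ gap remains in the exponent. The size separation between entropy and Gini is proved only for small $\gamma$, whereas their separation from the square-root criterion holds for all $\gamma$.

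## 8 Conclusion

The ranking suggested by Kearns and Mansour is correct for weak tests, although the size gaps are much smaller than their bounds indicate. Within the family studied here, a criterion has the optimal size exponent exactly when its ranking of tests is invariant under prior shift. The dependence of the kernel on prevalence also determines the depth and the cost of imbalance.

## Broader Impact

This work is theoretical. It may inform the choice of criterion when trees must be small enough to audit or the positive class is rare. It gives no guarantee about the fairness of the resulting decisions.

## References

- Asiaee, A. and Aryan, K. (2026). Fairness under group-conditional prior probability shift: Invariance, drift, and target-aware post-processing. arXiv:2602.05144.
- Blanc, G., Lange, J., Malik, A., and Tan, L.-Y. (2022). Popular decision tree algorithms are provably noise tolerant. *ICML*.
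- Breiman, L., Friedman, J., Olshen, R., and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.
- Buja, A., Stuetzle, W., and Shen, Y. (2005). Loss functions for binary class probability estimation and classification: Structure and applications. Technical report.
- Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*.
- Choromanska, A., Choromanski, K., and Bojarski, M. (2016). On the boosting ability of top-down decision tree learning algorithm for multiclass classification. arXiv:1605.05223.
- Cieslak, D. and Chawla, N. (2008). Learning decision trees for unbalanced data. *ECML PKDD*.
- Dietterich, T., Kearns, M., and Mansour, Y. (1996). Applying the weak learning framework to understand and improve C4.5. *ICML*.
- Drummond, C. and Holte, R. (2000). Exploiting the cost (in)sensitivity of decision tree splitting criteria. *ICML*.
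- Flach, P. (2003). The geometry of ROC space. *ICML*.
- Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Information and Computation*.
- Freund, Y. and Schapire, R. (1996). Game theory, on-line prediction and boosting. *COLT*.
- Kearns, M. and Mansour, Y. (1996). On the boosting ability of top-down decision tree learning algorithms. *STOC*. Journal version: *JCSS*, 1999.
- Mansour, Y. and McAllester, D. (1999). Boosting with multi-way branching in decision trees. *NIPS*.
- Nock, R. and Henecka, W. (2020). Boosted and differentially private ensembles of decision trees. arXiv:2001.09384.
- Nock, R. and Nielsen, F. (2004). On domain-partitioning induction criteria: Worst-case bounds for the worst-case based. *Theoretical Computer Science*.
- Reid, M. and Williamson, R. (2011). Information, divergence and risk for binary experiments. *JMLR*.
- Schervish, M. (1989). A general method for comparing probability assessors. *Annals of Statistics*.
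- Wang, K., Dick, T., and Balcan, M.-F. (2020). Scalable and provably accurate algorithms for differentially private distributed decision tree learning. arXiv:2012.10602.

## Appendix A. Related Work

**Trees as boosters.** Kearns and Mansour (1996) is the closest earlier work. We use their model, their algorithm and their index $\sqrt{ab}$. The upper bounds in Theorem 6.2 are their one-step argument applied level by level. The necessity of size exponential in $1/\gamma^2$ goes back to them and to Freund (1995), and Theorem 4.3 identifies the exact exponent. Extensions treat multiway splits (Mansour and McAllester, 1999), many classes (Choromanska et al., 2016), privacy (Wang et al., 2020; Nock and Henecka, 2020) and adversarial noise (Blanc et al., 2022).

**Comparisons of criteria.** Dietterich et al. (1996) compare the three criteria experimentally. Nock and Nielsen (2004) rank index criteria from a worst-case computational standpoint. Drummond and Holte (2000), Flach (2003) and Cieslak and Chawla (2008) study the insensitivity of the square-root criterion to class skew. Our depth construction is related to the end-cut preference described by Breiman et al. (1984). We add matching bounds on what these effects cost under the weak hypothesis assumption.

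**Analytical tools.** Lemma 4.1 is the integral representation of Schervish (1989), written in log-odds; see also Reid and Williamson (2011). Lemma 4.2 uses the minimax view of boosting (Freund and Schapire, 1996). Lemma B.1 adapts the change of measure of Chernoff (1952), and (1) plays the role of Kraft's inequality in source coding.

**Prior probability shift.** The organizing idea of separating invariant ROC quantities from quantities that drift within groups comes from Asiaee and Aryan (2026). Their paper concerns fairness metrics and does not study tree growth.

## Appendix B. Complete Proofs

Positive constants $c,c_1,c_2$ may change between occurrences.

### B.1 Proof of Lemma 4.1

Integrating $-G_\kappa''$ twice gives
$$G_\kappa(\pi)=\int_0^1\min\{\pi(1-y),(1-\pi)y\}\,(y(1-y))^{\kappa-2}\,\mathrm dy.\tag{3}$$
Substitute $y=1/(1+e^{-s})$ and put $W(s)=(2\cosh(s/2))^{-2\Lambda}$. Then
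$$wG_\kappa(\pi)=\int\min\{ae^{-s/2},be^{s/2}\}\,W(s)\,\mathrm ds .$$
Apply this to a node and its children, with $s=z+r$ and $z=\ln(a/b)$. The gain equals
$$Z\int W(z+r)\Big[e^{-|r|/2}-\sum_j\min\{u_je^{-r/2},v_je^{r/2}\}\Big]\mathrm dr.\tag{4}$$
For $r\ge0$, the minimum with $j=0$ is $u_0e^{-r/2}$. For $r<0$, the minimum with $j=1$ is $v_1e^{r/2}$. In both cases the bracket equals $T(r)$. Also $W(z)=J^{2\Lambda}$ and $W(z+r)=W(z)K_\pi(r)$, which proves the formula.

Direct integration gives $\int T=2\sum_j(\sqrt{u_j}-\sqrt{v_j})^2=4\delta$. The bounds on $K_\pi$ hold because its base lies between $e^{-|r|/2}$ and $e^{|r|/2}$. For Gini, the gain is $w/2$ times the variance of the child prevalence, and this variance is $J^4(u-v)^2/(\tau_0\tau_1)$. ∎

We record a consequence for $u,v\in(0,1)$. The profile $T$ is supported on $[\ell_0,\ell_1]$, so with $L=\max_j|\ell_j|$,
$$4\delta e^{-\Lambda L}\le g_\pi(u,v)\le4\delta e^{\Lambda L}.\tag{5}$$

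### B.2 Proof of Lemma 4.2

By the minimax theorem, there is a random test from $\mathcal H$ that is correct with probability at least $1/2+\gamma$ at every point of $\mathcal X$. At any impure node, its mean true positive rate is therefore at least $(1+\theta)/2$, and its mean false positive rate is at most $(1-\theta)/2$.

Expression (4) holds for all $(u,v)\in[0,1]^2$ and is convex there. Hence some test has gain at least that of the mean point. On $\{u\ge v\}$ the profile $T$ is nondecreasing in $u$ and nonincreasing in $v$, so the mean point is admissible. ∎

### B.3 Proof of Lemma 5.1

Constants here may depend on $\kappa$, $\theta$ and the exponents, but not on the instance.

*Two bounds on the gain.* We claim that every greedy split has gain $\Gamma$ satisfying
$$c_1ZJ^{2\Lambda}\le\Gamma\le c_2Z\delta J^{\Lambda/3}.\tag{6}$$
The left side follows from Lemma 4.2 and (5).

For the right side, suppose $r\ge1$ and $T(r)>0$. Then $v<u/e$, so $\delta\ge\frac12(\sqrt u-\sqrt v)^2\ge u/13$. The case $r\le-1$ is symmetric. Hence $T(r)\le13\delta e^{-|r|/2}$ for $|r|\ge1$. Together with $\int T=4\delta$, this gives $\int e^{|r|/4}T(r)\,\mathrm dr\le c\delta$.

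Since $\Lambda/6\le1/4$ and $e^{-|z|/2}\le2J$, we also have
$$W(z+r)\le e^{-\Lambda|z+r|/6}\le(2J)^{\Lambda/3}e^{|r|/4}.$$
Substitution in (4) proves (6).

*Few splits have large gain.* Fix $p'\in(p,1)$ and consider the sum of $Z^{p'-\rho}w^\rho$ over the leaves. It starts at most $1$ and stays nonnegative. By (1) and $x_j\le1-\delta$,
$$\sum_jx_j^{p'-\rho}\tau_j^\rho\le(1-\delta)^{p'-p}\le1-(p'-p)\delta .$$
As $w\ge Z$, each split decreases the sum by at least $(p'-p)\delta Z^{p'}$.

By (6), $\delta\ge cJ^{2\Lambda}$ and $Z\delta\ge c\Gamma J^{-\Lambda/3}$. Therefore
$$\delta Z^{p'}=(Z\delta)^{p'}\delta^{1-p'}\ge c\,\Gamma^{p'}J^{\Lambda(2-7p'/3)}\ge c\,\Gamma^{p'},$$
where the last step uses $\Lambda=0$ or $p'\ge6/7$. So at most $c\lambda^{-p'}$ splits have gain at least $\lambda$.

*Small gains imply small error.* Within $c\lambda^{-p'}$ steps, TopDown reaches a tree in which all available gains are below $\lambda$. By (6), its impure leaves satisfy $ZJ^{2\Lambda}\le c\lambda$. By validity, $\sum Z^p\le\sum Z^{p-\rho}w^\rho\le1$. Since $\min(a,b)\le2ZJ$ and $2\Lambda(1-p)\le1$, the error is at most
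$$2\sum Z^p(ZJ^{2\Lambda})^{1-p}\le c\lambda^{1-p}.$$
Thus $N_\kappa(\gamma,\varepsilon)\le c\,\varepsilon^{-p'/(1-p)}$. Let $p'\downarrow p$. ∎

### B.4 Two Tools for Lower Bounds

Fix $0<v<u<1$ and the associated $q$. Call a binary string of length at most $n$ *typical* if, for every $i$, the number of ones in its prefix of length $i$ is within $n^{2/3}$ of $qi$. Along a typical string, the sum of the $\ell_j$ stays within $(\ell_1-\ell_0)n^{2/3}$ of zero.

**Lemma B.1.** Suppose both root masses of a tree are at least $e^{-O(n^{2/3})}$, and every typical string of length less than $n$ leads to a node split with ROC point $(u,v)$. Then, for a suitable $c$, every rooted subtree with at most $e^{nH(q)-cn^{2/3}}$ splits has error at least $e^{-n\mathrm{Ch}(u,v)-cn^{2/3}}$.

*Proof.* By Kolmogorov's inequality, $n$ independent Bernoulli($q$) bits are typical with probability at least $3/4$. Each typical string of length $n$ has probability $e^{-nH(q)+O(n^{2/3})}$. Hence there are at least $e^{nH(q)-O(n^{2/3})}$ such strings.

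Their nodes are disjoint, and both masses of each are $e^{-n(H(q)+\mathrm{Ch}(u,v))+O(n^{2/3})}$. For large $c$, the subtree splits at most half of these nodes. Its prediction is constant on each of the others, and so incurs error at least $\min(a,b)$ there. Summing proves the claim. ∎

Taking $n=(1-o(1))\ln(1/\varepsilon)/\mathrm{Ch}(u,v)$ shows that error $\varepsilon$ requires $\varepsilon^{-\mathcal E(u,v)+o(1)}$ splits.

**Reference tests.** Any instance can be made $\gamma$-weak as follows. Choose a rational $\theta'\in[\theta,1)$ and write $(1+\theta')/2=n_1/n_2$. Append to $X$ an independent uniform $\omega\in\mathbb Z_{n_2}$. For each $i\in\mathbb Z_{n_2}$, add a test that equals $Y$ if $\omega-i\in\{0,\dots,n_1-1\}$ and equals $1-Y$ otherwise.

At every point, a fraction $(1+\theta')/2$ of these tests is correct. Definition 2.1 follows by averaging. At any impure node whose definition does not involve $\omega$, each of them has ROC point $(\frac{1+\theta'}2,\frac{1-\theta'}2)$.

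### B.5 Proof of Theorem 4.3

For $\kappa=1/2$, admissibility means $x_0+x_1\le\sqrt{1-\theta^2}$. Let $p=E_*/(1+E_*)$. Concavity gives
$$x_0^p+x_1^p\le2\big(\tfrac12\sqrt{1-\theta^2}\big)^p=1 .$$
So $(p,0)$ is valid, and Lemma 5.1 gives the upper bound.

For the lower bound, fix $\gamma'\in(\gamma,1/2)$. Let $Y$ be uniform. Take $n'\ge n$ tests that are independent given $Y$, each with ROC point $(\frac12+\gamma',\frac12-\gamma')$. This point has $q=1/2$ and $\mathcal E=E_*(\gamma')$.

Given any tree, delete repeated tests along its paths and extend it to depth at least $n$ with unused tests. Lemma B.1 then bounds the error of the original tree, uniformly in $n'$.

Now restrict the domain to points at which at least $(1/2+\gamma)n'$ tests are correct, and condition $P$ on this set. The instance is $\gamma$-weak by averaging. As $n'\to\infty$, the conditioning changes $P$ by $o(1)$ in total variation. The error bound therefore survives up to a factor of $2$. Finally let $\gamma'\downarrow\gamma$. ∎

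### B.6 Proof of Theorem 4.4

*First inequality.* The function $g_0$ is strictly increasing in $u$, and $\mathcal E$ is continuous. We may therefore assume $g_0(u,v)>g_0^*$. By continuity, there are $\pi_1>0$ and a rational $\theta'\ge\theta$ such that $(u,v)$ has strictly larger gain than the reference point at every prevalence $\pi\le\pi_1$.

Take $n$ tests that are independent given $Y$, each with ROC point $(u,v)$, and add the reference tests. Give the root log-odds
$$\ln\frac{\pi_1}{1-\pi_1}-(\ell_1-\ell_0)n^{2/3}.$$
The domain is finite and every impure leaf has a split of positive gain. If run to completion, TopDown therefore splits every impure node.

We show by induction that each typical string of length less than $n$ leads to a node split by an unused independent test. Such a node has prevalence at most $\pi_1$. By conditional independence, the unused tests and the reference tests keep their ROC points there. Used tests have zero gain. So an unused independent test is chosen.

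Lemma B.1 now gives $\underline E_\kappa\ge\mathcal E(u,v)$.

*Second inequality.* Use the coordinates
$$u=\frac{1-m+d}2,\qquad v=\frac{1-m-d}2.\tag{7}$$
Since $K_0(r)=e^{\Lambda r}$,
$$g_0=\sum_{\pm}\int_0^\infty e^{\pm\Lambda r}\big(d\cosh\tfrac r2-(1\mp m)\sinh\tfrac r2\big)_+\,\mathrm dr .$$
At $(m,d)=(0,\theta)$ this gives
$$\partial_mg_0=\int_0^{\ell_1}2\sinh(\Lambda r)\sinh(r/2)\,\mathrm dr>0 .$$
Hence, for some $c>0$, the point with coordinates $(m,\theta-cm)$ is $0$-admissible for all small $m>0$.

The function $\mathcal E$ is smooth. It is even in $m$, because $m\mapsto-m$ exchanges both the classes and the children. At $m=0$ it equals $\ln4/\ln\frac1{1-d^2}$, which has negative derivative in $d$. Its value at $(m,\theta-cm)$ therefore exceeds $E_*(\gamma)$ for small $m>0$. ∎

### B.7 Proof of Proposition 5.2

Use the coordinates (7) and put $\chi=1-2\pi$. Then
$$x_1=\tfrac12\sqrt{(1-m)^2-d^2},\qquad x_0=\tfrac12\sqrt{(1+m)^2-d^2},$$
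$$\ell_1=2\operatorname{artanh}\frac d{1-m},\qquad \ell_0=-2\operatorname{artanh}\frac d{1+m}.$$
Exchanging the children maps $(m,d)$ to $(-m,-d)$. Sums over $j$ therefore have Taylor terms of even total degree only.

We write $O_4$ for a remainder of total degree at least four in $(m,d)$ or in $(m,\theta)$. Steps 1–3 take place in a small fixed box $|m|,|d|\le r_0$. There the functions involved are analytic, and all estimates are uniform in $\pi,R\in[0,1]$.

**Step 1: The admissible boundary.** Let
$$M(r)=\ln\big(\pi e^{r/2}+(1-\pi)e^{-r/2}\big)=-\tfrac{\chi}2r+\tfrac{1-\chi^2}8r^2+O(r^3).$$
Then $K_\pi(r)=1+\Lambda\chi r+O(r^2)$. By Lemma 4.1, $g_\pi=\sum_jx_j\psi(\ell_j)$, where
$$\psi(\ell)=2\int_0^\ell K_\pi(r)\sinh\frac{\ell-r}2\,\mathrm dr=\frac{\ell^2}2+\frac{\Lambda\chi\ell^3}6+O(\ell^4).$$
The explicit formulas give
$$\sum_jx_j\ell_j^2=\frac{4d^2}{1-m^2}+O(d^4),\qquad \sum_jx_j\ell_j^3=\frac{16md^3}{(1-m^2)^2}+O(d^5).$$
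Since $k=2\Lambda/3$, it follows that
$$g_\pi=2d^2U(m,d),\qquad U=1+m^2+2k\chi md+b_1(\pi)d^2+O_4,$$
for some coefficient $b_1(\pi)$.

The gain increases with $d\ge0$, so admissibility in the box means $d\ge\theta V$, where $V$ solves $V^2U(m,\theta V)=U(0,\theta)$. By the implicit function theorem, $V$ is analytic and is unchanged by $(m,\theta)\mapsto(-m,-\theta)$. It equals $1$ when $m=0$, and
$$V^2=1-m^2-2k\chi m\theta+O_4.\tag{8}$$

**Step 2: The potential on the boundary.** Put $p=1-\alpha$, $\alpha=\theta^2A$ and $\rho=\theta^2R$. Since $\tau_j=x_je^{M(\ell_j)}$, the left side of (1) is
$$F=\sum_jx_j\exp\Big(\theta^2\big[A\ln(1/x_j)+RM(\ell_j)\big]\Big).$$
We use four expansions:
$$\sum_jx_j=1-\frac{d^2}2\Big(1+m^2+\frac{d^2}4+O_4\Big),$$
$$\sum_jx_j\ln\frac1{x_j}=\ln2-\frac{m^2}2+\frac{1-\ln2}2d^2+O_4,$$
$$\sum_jx_j\ell_j=-\frac23md^3+O\big((|m|+|d|)^6\big),\tag{9}$$
$$\sum_jx_jM(\ell_j)=\frac{1-\chi^2}2d^2+O_4 .$$
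Set $d=\theta V$. Then $(F-1)/\theta^2$ extends analytically to $\theta=0$, and (8) gives
$$\frac{F-1}{\theta^2}=A\ln2-\frac12-\frac{Am^2}2+k\chi m\theta+\frac{R(1-\chi^2)}2\theta^2+b_2(A)\theta^2+O_4,$$
where $b_2(A)=-\frac18+\frac12A(1-\ln2)+\frac12A^2\ln^22$.

The equation $F=1$ therefore has an analytic solution $A(m,\theta,\pi,R)$ near $1/\ln4$. When $m=R=0$, the split is the symmetric one, so $\theta^2A=\alpha_*$ exactly. Dividing by this case cancels $b_2$:
$$\frac{\theta^2A}{\alpha_*}=1+\frac{m^2}{\ln4}-2k\chi m\theta-R(1-\chi^2)\theta^2+O_4 .$$
For small $r_0$ and $\theta$, this has positive second derivative in $m$. Its minimizer is analytic, is odd in $\theta$, and satisfies
$$m^*=k\chi\theta\ln4+O(\theta^3).\tag{10}$$

Define $\bar\alpha=\theta^2A(m^*,\theta,\pi,R)$. Substitution gives (2) with $Q$ analytic, so $Q$ and $\partial_\pi Q$ are bounded. Exchanging the classes gives the symmetry in $\pi$.

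**Step 3: Validity inside the box.** Let $\alpha=\min_\pi\bar\alpha(\theta,\pi,R)$. Since $F$ increases with $\alpha$, we have $F\le1$ on the boundary $d=\theta V$.

Next, $\partial_d\sum_jx_j=-d\sum_j1/(4x_j)\le-d$. The difference $F-\sum_jx_j$ has $d$-derivative $O(\theta^2)$. As $\theta V\ge\theta/2$, the function $F$ decreases in $d$ on $[\theta V,r_0]$ when $\theta$ is small. So (1) holds at every admissible point of the box.

**Step 4: Validity outside the box.** Suppose that, along a sequence $\theta\to0$, there are admissible points with $F>1$. The values of $\pi$ and $R$ may vary along the sequence. We show that a subsequence converges to $(1/2,1/2)$, which contradicts Step 3.

Let $\beta=\alpha/(p-\rho)=(1+o(1))\theta^2/\ln4$. Hölder's inequality and $\tau_0+\tau_1=1$ give
$$F\le\Big(\sum_jx_j^{1/(1+\beta)}\Big)^{1-\rho}.$$
The inner sum thus exceeds $1$, and both $x_j$ are positive. Normalize its terms to a probability vector $(\xi_0,\xi_1)$, and let $\xi=\min_j\xi_j$. Then $x_j>\xi_j^{1+\beta}$, so
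$$\delta<\sum_j\xi_j(1-\xi_j^\beta)\le\beta H(\xi).$$
Since $\delta=\sum_jx_j(\cosh(\ell_j/2)-1)$ and $H(\xi)\le\xi\ln(e/\xi)$, we obtain
$$\cosh(L/2)\le1+\beta\xi^{-\beta}\ln(e/\xi).\tag{11}$$
By (5), $g^*_\pi=(2+o(1))\theta^2$ and $g_\pi\le4\beta H(\xi)e^{\Lambda L}$. Admissibility therefore implies
$$H(\xi)e^{\Lambda L}\ge\ln2-o(1).\tag{12}$$

Pass to a subsequence on which $\xi$ converges. If $\xi\to0$, then (11) and $\Lambda\le3/2$ bound the left side of (12) by $O(\xi^{1-3\beta}\ln^4(e/\xi))$. This tends to zero, which is impossible.

So the limit of $\xi$ is positive. Then (11) gives $L\to0$, and (12) forces $\xi\to1/2$. Hence $x_j\to1/2$ and $(u,v)\to(1/2,1/2)$. This proves part 1.

**Step 5: An extremal point.** Take $\pi=0$, $m=m^*$, $d=\theta V$ and $\alpha=\bar\alpha(\theta,0,R)$. This point is $0$-admissible, and the numbers
$$q_j=x_j^{1-\alpha}e^{-\rho\ell_j/2}$$
sum to $F=1$. We have $\ln(2x_1)=-m+O(\theta^2)$ and $\ln(2x_0)=m+O(\theta^2)$. With (9) and (10), this gives
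$$\sum_jq_j\ell_j=-\tfrac23md^3+2\alpha md-2\rho d^2+O(\theta^5)=2\theta^4\Big[k\Big(1-\frac{\ln4}3\Big)-R\Big]+O(\theta^5).$$
Since $0<k\le1$, this is positive at $R=0$ and negative at $R=1$ for small $\theta$. By continuity it vanishes at some $R_\theta\in(0,1)$.

At $R_\theta$, the number $q_1$ is the $q$ of Section 4.3. Using $\sum_jq_j\ell_j=0$ twice,
$$H(q)=(1-\alpha)\sum_jq_j\ln\frac1{x_j}=(1-\alpha)\sum_jq_j\ln\frac1{u_j}=(1-\alpha)\big(H(q)+\mathrm{Ch}(u,v)\big).$$
Thus $\mathcal E(u,v)=1/\alpha-1$, which proves part 2. ∎

### B.8 Proof of Theorem 6.1

Apply part 1 of Proposition 5.2 with $R=0$, together with Lemma 5.1. Apply part 2 together with Theorem 4.4. For small $\theta$ this yields
$$\frac1{\bar\alpha(\theta,0,R_\theta)}-1\le\underline E_\kappa\le\overline E_\kappa\le\frac1{\min_\pi\bar\alpha(\theta,\pi,0)}-1 .$$
By (2), both denominators equal $\alpha_*(1-k^2\theta^2\ln4+O(\theta^4))$. Since $\theta^2/\alpha_*=\ln4+O(\theta^2)$, both ends equal $E_*+(k\ln4)^2+O(\theta^2)$.

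For Gini, $k=1$. For $\pi\le1/2$, equation (2) gives
$$\frac{\bar\alpha(\theta,\pi,R_\theta)-\bar\alpha(\theta,0,R_\theta)}{\alpha_*}=4\theta^2\pi(1-\pi)(\ln4-R_\theta)+O(\theta^4\pi).$$
Because $R_\theta<1<\ln4$, this is nonnegative for all small $\theta$, uniformly in $\pi$. By symmetry, the minimum over $[0,1]$ is attained at $\pi=0$.

Part 1 with $R=R_\theta$ and Lemma 5.1 now give $\overline E_2\le\mathcal E(u,v)$ for the point of part 2. Theorem 4.4 bounds $\underline E_2$ below by the supremum of $\mathcal E$ over all $0$-admissible points. These quantities must therefore coincide. By Lemma 4.1, $0$-admissibility for Gini is the constraint in the statement. ∎

### B.9 Proof of Theorem 6.2

Constants here depend only on $\kappa$. For $\theta\le1/10$, inequality (5) gives $\theta^2\le g^*_\pi\le2.8\,\theta^2$. Splitting the integral (3) at $y=\pi$ gives
$$G_\kappa(\pi)\asymp\pi^\kappa S_\kappa(\pi)\qquad(0<\pi\le1/2).\tag{13}$$

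*Upper bounds.* Write $\bar\pi=\min(\pi,1-\pi)$ and $\mathrm{err}=\sum w\bar\pi$. By (13), $\mathrm{err}\le cI$. By Lemmas 4.1 and 4.2, each round decreases $I$ by at least $c\theta^2\sum w\bar\pi^\kappa$.

- If $\kappa<1$, then (13) shows that the decrease is at least $c\theta^2I$.
- If $\kappa=1$, concavity gives $I\le H(\mathrm{err})\le\mathrm{err}\cdot\ln(e/\varepsilon)$ while $\mathrm{err}>\varepsilon$. The decrease is then at least $c\theta^2I/\ln(e/\varepsilon)$.
- If $\kappa>1$, then $I\asymp\mathrm{err}$. By Jensen's inequality the decrease is at least $c\theta^2I^\kappa$. So $I^{1-\kappa}$ grows by at least $c\theta^2$ per round.

Each recurrence gives the stated upper bound.

*Lower bounds.* Let the root prevalence be $\pi_0\le1/4$, so that $S_\kappa(\pi_0)\ge1$. Put
$$\sigma=\frac{24\theta^2}{S_\kappa(\pi_0)}<\frac12 .$$
In the positive class, mark disjoint blocks of masses $\pi_0\sigma(1-\sigma)^i$ for $0\le i<n$, with $n$ arbitrarily large. The tests are the indicators of these blocks and the reference tests. Choose $\theta'$ close enough to $\theta$ that the reference point has $g_\pi<3\theta^2$ for all $\pi$.

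Consider the node left after the first $i<n$ blocks have been removed. Its prevalence is $\pi\le\pi_0$. The next block has ROC point $(\sigma,0)$, and every other block has smaller gain.

For $0\le r\le\ln(1/\pi)$, the base of $K_\pi(r)$ is at most $2e^{-r/2}$. Hence $K_\pi(r)\ge e^{\Lambda r}/8$ on this interval, and
$$g_\pi(\sigma,0)\ge\frac\sigma8S_\kappa(\pi)\ge3\theta^2 .$$
The greedy rule therefore removes the blocks one at a time, in order.

After $i$ rounds the error is $\pi_0(1-\sigma)^i\ge\pi_0e^{-2\sigma i}$. Consequently
$$D_\kappa(\gamma,\varepsilon)\ge\frac{S_\kappa(\pi_0)\ln(\pi_0/\varepsilon)}{48\,\theta^2}.$$
Choose $\pi_0=\sqrt\varepsilon$ when $\kappa\le1$, and $\pi_0=2\varepsilon$ when $\kappa>1$. ∎

### B.10 Proof of Theorem 6.3

*Lower bound.* Use the block instance of Section B.9. After $i\le1/(2\sigma)$ splits, one leaf contains all the negatives and at least half of the positives. Every labeling then has $\mathrm{FNR}+\mathrm{FPR}\ge1/2$. So at least $S_\kappa(\pi_0)/(48\theta^2)$ splits are needed.

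*Upper bound.* A $\gamma$-weak instance is also weak for every smaller advantage. By Section B.5 or Proposition 5.2, we may therefore use a valid pair $(p,0)$ with $\Lambda(1-p)\le1/2$.

For each impure leaf, define the class-normalized quantities
$$\tilde a=\frac a{\pi_0},\qquad \tilde b=\frac b{1-\pi_0},\qquad \tilde Z=\sqrt{\tilde a\tilde b},\qquad \tilde z=\ln\frac{\tilde a}{\tilde b}.$$
Validity gives $\sum\tilde Z^p\le1$ at all times.

The gains of all splits sum to at most $G_\kappa(\pi_0)$. Within $t$ steps, TopDown thus reaches a tree in which every available gain is at most $G_\kappa(\pi_0)/t$. On the other hand, the best gain at an impure leaf is at least
$$cZJ^{2\Lambda}=c\,(\pi_0(1-\pi_0))^\kappa\,\tilde Z\,K_{\pi_0}(\tilde z)\ge c_1\pi_0^\kappa\,\tilde Ze^{-\Lambda|\tilde z|}.$$
With (13), this gives $\tilde Ze^{-\Lambda|\tilde z|}\le cS_\kappa(\pi_0)/t$ at every impure leaf of that tree.

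Label an impure leaf positive when $\tilde a\ge\tilde b$, and give pure leaves their own label. Then
$$\mathrm{FNR}+\mathrm{FPR}=\sum\tilde Ze^{-|\tilde z|/2}\le\sum\tilde Z^p\big(\tilde Ze^{-\Lambda|\tilde z|}\big)^{1-p}\le\Big(\frac{cS_\kappa(\pi_0)}t\Big)^{1-p}.$$
This is at most $\varepsilon$ once $t\ge c\,\varepsilon^{-1/(1-p)}S_\kappa(\pi_0)$. ∎
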